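# Formwork Pairing with Prescribed Sequences: The Value of a Few Spare Shutterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a construction site, a limited stock of shutterings is taken apart and reassembled day after day, and one wishes to perform as few junctions as possible. We study this problem when the sequence of shutterings on each wall is prescribed, and show that its difficulty is governed by the amount of spare stock. With none, instances of size $n$ are NP-hard to approximate within $2^{\log^{1-\delta}n}$. With a stock enlarged by a factor $1+\varepsilon$, a randomized polynomial algorithm comes within $O(\varepsilon^{-1}\log L)$ of the optimum for the original stock, where $L$ is the largest number of shutterings on a wall. The factor $1/\varepsilon$ is unavoidable unless NP = RP. The enlarged stock also allows a polylogarithmic competitive ratio when a fixed schedule is revealed day by day. When sequences are free and each wall uses at most $\kappa$ families, it allows an approximation ratio $O(\kappa/\varepsilon)$.

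**Keywords.** Pairing, Approximation, Resource Augmentation, Bill of Materials, Online Algorithms

## 1. Introduction

A concrete wall is cast inside a chain of formworks (or shutterings) fastened end to end. The site owns a limited number of formworks of each family, and they move from wall to wall as the building rises. Every junction between two of them takes labor and crane time. It is therefore worth moving parts of a chain without opening them, or leaving them idle until a later wall needs them. But an idle chain holds formworks that other walls may need in the meantime.

Benoist [2] introduced the minimization of junctions as the FORMWORK PAIRING PROBLEM (FPP). It involves two decisions: the sequence of families along each wall, and the flow of formworks between walls. He proved that both aspects are NP-hard, and designed lower bounds and a Tabu Search that work well on real sites but have no worst-case guarantee.

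This paper asks when a plan with a guaranteed number of junctions can be computed. We mainly consider prescribed sequences, with no bound on the number of families, walls or days. The problem then combines two known difficulties. Deciding which sub-chains to reuse from one wall to the next is the MINIMUM COMMON STRING PARTITION problem, approximated within a nearly logarithmic factor by Cormode and Muthukrishnan [6]. Deciding which idle chains to keep is a caching problem, for which a little extra capacity is known to help [1]. Neither theory covers the combination, where a chain can be kept in part and its missing parts lent to other chains.

We prove that the combination has no polylogarithmic approximation unless P = NP, and that any fixed percentage of spare formworks removes this obstacle. All guarantees compare a plan using the enlarged stock with the best plan using the original stock.

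The problem is defined in Section 2 and its hardness is proved in Section 3 (Theorem 1). Section 4 builds a linear relaxation, whose rounding in Section 5 gives the ratio $O(\varepsilon^{-1}\log L)$ (Theorem 2). Section 6 describes an algorithm that needs no knowledge of future walls (Theorem 3). Section 7 returns to free sequences.

## 2. The SEQUENCED PAIRING PROBLEM

### 2.1. Data: Schedule, Sequences and Stock

There are $K$ families and $T$ days, and $W_t$ is the set of walls framed on day $t$. Each wall $w$ comes with a non-empty word $z_w$ over the alphabet $[1,K]$, of length at most $L$, where $L\ge2$.

The stock contains $A[k]\ge1$ formworks of family $k$ and is sufficient for each day. In [2], $A[k]$ equals the peak daily use. This is equivalent, since an initial day of one-formwork walls raises the peak at no cost. We write $|A|=\sum_kA[k]$, and the size of an instance is $n=|A|+\sum_w|z_w|$. For $0<\varepsilon\le1$, the *enlarged stock* is

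$$A_\varepsilon[k]=\lfloor(1+\varepsilon)A[k]\rfloor .$$

### 2.2. Pairing Model

A *plan* assigns a formwork of family $z_w[p]$ to each position $(w,p)$, no formwork being used twice on the same day. The junction between $(w,p)$ and $(w,p+1)$ is *saved* if the previous positions of its two formworks were respectively $(w',p')$ and $(w',p'+1)$, for some $w'$ and $p'$. As in [2], the cost of a plan is the number of junctions that are not saved.

NAME: SEQUENCED PAIRING

INSTANCE: The sets $W_t$, the words $z_w$ and the stock $A$.

QUESTION: Find a plan of minimum cost.

The FPP is the variant where the letters of each $z_w$ may be permuted. In both problems, OPT denotes the minimum cost *with stock $A$*.

### 2.3. Cuts and Joins

At any time the stock is divided into chains, each spelling a word from left to right. Initially all formworks are separate. A *cut* splits a chain in two and a *join* concatenates two chains. A *schedule* performs such operations between days, so that on day $t$ each $w\in W_t$ has a chain of its own spelling $z_w$.

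**Proposition 1.** *(a) A schedule with $J$ joins yields a plan of cost at most $J$. (b) A plan of cost $J$ yields a schedule with $J$ joins and at most $J$ cuts, in which every chain of two or more formworks is a consecutive part of some wall.*

**Proof.** (a) Read the plan from the chains placed on the walls. Consider an unsaved junction between formworks $f$ and $g$. On the last earlier day when one of them was used (or initially, if there is no such day), this junction did not exist, since otherwise it would be saved. Hence it was created by a join since then. Distinct unsaved junctions give distinct joins.

(b) Just before each day, make the unsaved junctions of its walls. Just after that day, cut each junction of these walls unless it will be saved at the next use of its formworks. Each cut undoes a join. ■

We call the schedule of part (b) *canonical*.

### 2.4. Example

Let the walls $aZ$ and $bZ$ alternate, where $Z$ is a long word containing neither $a$ nor $b$. If the stock allows two copies of $Z$, then $2|Z|$ joins suffice for the whole site. If it falls short by a single formwork, a join is needed every day. The next section is built on this example.

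## 3. Hardness of approximation

### 3.1. Source problem

NAME: MONOTONE SATISFYING ASSIGNMENT

INSTANCE: A conjunction of *clauses*, each a disjunction of *terms*, each term being a non-empty conjunction of unnegated variables.

QUESTION: Find a satisfying assignment of minimum *weight* (number of true variables).

We use two known results.

- For every $\delta>0$, instances of size $s$ are NP-hard to approximate within $2^{\log^{1-\delta}s}$ [9].
- For fixed $\tau\ge3$, let each clause consist of $\tau$ one-variable terms. This is vertex cover in $\tau$-uniform hypergraphs, which is NP-hard to approximate within any constant smaller than $\tau-1$ [8].

### 3.2. Complexity proof

Consider a formula with $\nu$ variables, $C$ terms and minimum weight $\rho\ge1$. After duplication, each term belongs to one clause. Clause $e$ has $\tau_e\le\tau$ terms. Let $Q=C\nu$ and $M=2\tau Q\nu$. We build the following site.

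- Each clause $e$ is a family with stock $(2\tau_e-1)M$. Each term $c$ is a family with stock $2M$. Each variable $i$ has two *marker* families $a_i$ and $b_i$, with stock 1.
- The *block* of a term $c$ of clause $e$ is the word $(ce)^M$. The word $Z_i$ is the concatenation of the blocks of the terms containing variable $i$.
- *Phase* $i$ lasts $2Q$ days, with one wall per day, spelling alternately $a_iZ_i$ and $b_iZ_i$.
- A *period* consists of phases $1,\dots,\nu$. The site consists of $M$ periods.

Thus the stock of each clause is one block short of allowing two copies of all its blocks.

**Proposition 2.** *This site satisfies $\mathrm{OPT}\le8MQ\rho$. Conversely, a plan of cost $J$ with stock at most $(1+\frac1{4\tau})A$ yields in polynomial time a satisfying assignment of weight at most $J/(MQ)$.*

**Proof.** $\Rightarrow$: Take an optimal assignment and select a true term in each clause. Build one copy of each selected block and two copies of every other block, with at most $4CM$ joins.

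If variable $i$ is false, all blocks of $Z_i$ are available twice. Both walls of phase $i$ are then assembled once, with at most $2C$ joins. If it is true, assemble $Z_i$ once and change the marker every day, with at most $C+2Q$ joins. After each phase, cut the chains back into blocks and markers. The total is at most $4CM+M(2C\nu+2Q\rho)\le8MQ\rho$.

$\Leftarrow$: In the canonical schedule, some period contains at most $J/M$ joins. If it contains at least $M/(2\tau)=Q\nu$ joins, setting all variables to true is good enough. Assume that it contains fewer.

Family $e$ has at most $(2\tau_e-\frac12)M$ formworks, each being the right member of at most one junction. Hence at the beginning of the period, for some term $c_e$ of $e$, there are at most $2M-M/(2\tau)$ junctions spelling $c_ee$. Their number remains below $2M$ throughout the period. Set to true exactly the variables of the terms $c_e$. This satisfies the formula.

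Let $i$ be a variable of $c_e$. Both walls of phase $i$ contain $M$ junctions spelling $c_ee$, and neither contains the marker of the other. So while one is in place, the other does not occur in any chain. A join is thus needed between any two consecutive days of the phase, which gives $2Q-1\ge Q$ joins per true variable. The weight is at most $J/(MQ)$. ■

**Theorem 1.** *Unless P = NP, no polynomial algorithm for SEQUENCED PAIRING guarantees:*

*(a) cost at most $2^{\log^{1-\delta}n}\,\mathrm{OPT}$ with stock $A$, for a fixed $\delta>0$;*

*(b) cost at most $\mathrm{OPT}/(40\varepsilon)$ with stock $A_\varepsilon$, for a fixed $\varepsilon\le1/60$.*

**Proof.** The site has polynomial size, and Proposition 2 turns a ratio $\alpha$ into a ratio $8\alpha$ for the formula. Part (a) follows from [9], applied with $\delta/2$. For part (b), take $\tau=\lfloor1/(4\varepsilon)\rfloor$. Then $8/(40\varepsilon)\le\tau-2$ and [8] applies. ■

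By Markov's inequality, both statements extend to the expected cost of randomized algorithms, unless NP = RP.

## 4. Linear relaxation

A word can be assembled from its parts in exponentially many ways. We fix a single way for each word, so that the site becomes an inventory problem on a bill of materials.

### 4.1. Modules

We use the alternation of run and pair compression known from [12] and, in randomized form, from [11]. Describing words by the symbol counts of such a decomposition is the idea of [6].

Let $H=\lceil\log_{4/3}L\rceil$. A word of length at most $L$ is first rewritten in $H$ rounds of two steps.

i. *Run step.* Every maximal repetition $v^j$ with $j\ge2$ is replaced by a symbol $(v,j)$.

ii. *Pair step.* Every symbol receives the label *left* or *right*, uniformly and independently for each symbol and round. The same labels are used for all words. Every left symbol $u$ followed by a right symbol $v$ is merged with it into a symbol $(u,v)$.

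Then at most $\lceil\log_2L\rceil$ *finishing steps* pair the first symbol with the second, the third with the fourth, and so on, until one symbol $v$ remains. Finally $v$ is placed under a *cap* $\langle v\rangle$, which stands for a complete chain.

Runs and pairs are tagged with the number of the step that creates them, called their *height* $\omega$. In particular, neighbors are distinct after a run step. Families have height 0, and caps have height $h=2H+\lceil\log_2L\rceil+1$.

Runs, pairs and caps are called *modules*. Each module spells a word. Let $m(p,v)$ be the number of copies of the module or family $v$ that directly compose the module $p$. If $m(p,v)>0$, then $\omega(p)\ge\omega(v)+1$.

A word $z$ now has a tree, whose leaves are its letters and whose root is a cap. Let $\varphi(z)$ be the vector counting the occurrences of each module in this tree. All norms are $\ell_1$ norms, and $\|\varphi(z)\|\le|z|$.

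The next proposition is the usual locality property of these decompositions, in the form that we need.

**Proposition 3.** *Let $\Delta=96H+6$. For all non-empty words $u,v$ with $|uv|\le L$,*

$$\mathbb E\,\|\varphi(uv)-\varphi(u)-\varphi(v)\|\le\Delta. \tag{1}$$

**Proof.** We maintain the current forms of $u$, $v$ and $uv$ as $\pi\alpha$, $\beta\sigma$ and $\pi\gamma\sigma$. Initially $\pi=u$, $\sigma=v$, and the three *middles* $\alpha,\beta,\gamma$ are empty.

Before a run step, move the last maximal repetition of $\pi$ (possibly of length one) into $\alpha$ and $\gamma$, and the first one of $\sigma$ into $\beta$ and $\gamma$. Before a pair step, move in the same way the last symbol of $\pi$ if it is left, and the first symbol of $\sigma$ if it is right. Nothing is moved from an empty word. No new module then crosses a boundary. The modules created inside $\pi$ and $\sigma$ therefore cancel in (1).

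Consider a middle of length $i$ at the start of a round. After the run step it has length $j\le i+2$, and each two neighbors in it are paired with probability $1/4$. At most two further symbols are moved into it. Its expected length after the round is thus at most

$$j+2-\frac{j-1}4\le\frac{3i+15}4 .$$

By induction, its expected length between rounds is at most 15. In expectation a round then creates at most 17 runs and 15 pairs in each middle, hence at most $96H$ modules over all rounds.

For a whole word, each round multiplies the expectation of its length minus one by at most $3/4$. The finishing steps thus create at most $(L-1)(3/4)^H\le1$ pair per word in expectation. Together with the three caps, this adds at most 6. ■

### 4.2. Linear model

Let $x(v)\ge0$ be the number of assembled copies of module $v$, including those that lie inside larger modules. The number of copies of a module or family $v$ that are held by larger modules is

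$$\Gamma x(v)=\sum_pm(p,v)\,x(p).$$

Let $d_t(v)$ be the number of walls of day $t$ whose cap is $v$; it is zero if $v$ is not a cap. For a possibly fractional stock $B$, let $P_t(B)$ be the set of vectors $x\ge0$ such that

$$x(v)\ge\Gamma x(v)+d_t(v)\quad\text{for every module }v, \tag{2}$$

$$\Gamma x(k)\le B[k]\quad\text{for every family }k. \tag{3}$$

The initial state is the vector $e_B$, equal to $B[k]$ on each cap $\langle k\rangle$ and to zero elsewhere. The *length* of a sequence $x_0,\dots,x_T$ is $\sum_t\|x_t-x_{t-1}\|$. Our relaxation is

$$\mathrm{LP}=\min\Big\{\sum_{t=1}^T\|x_t-x_{t-1}\|\ :\ x_0=e_A,\ x_t\in P_t(A)\text{ for }t\ge1\Big\}. \tag{4}$$

We keep only the caps $\langle k\rangle$ and the modules occurring in the trees of the walls. Setting all other coordinates to zero preserves (2) and (3) and does not increase the length. So (4) is a linear program of polynomial size.

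**Proposition 4.** $\mathbb E[\mathrm{LP}]\le2\Delta\cdot\mathrm{OPT}$.

**Proof.** Fix the canonical schedule of an optimal plan before drawing the labels. Let $x_t$ be the sum of $\varphi$ over all chains present on day $t$, idle ones included.

Every node other than a root has exactly one parent. Hence $\Gamma x_t(k)=A[k]$ for families, and $\Gamma x_t(v)=x_t(v)$ for runs and pairs. For caps, $\Gamma x_t(v)=0$ and $x_t(v)\ge d_t(v)$. Thus $x_t\in P_t(A)$.

The schedule has at most $2\,\mathrm{OPT}$ operations. By (1), each changes the sum by at most $\Delta$ in expectation. ■

## 5. Rounding algorithm

### 5.1. From integer vectors to schedules

The relaxation charges one unit for a run $(v,j)$, although it contains $j-1$ junctions between copies of $v$. This price can be met by storing all unused copies of $v$ in a single chain.

**Proposition 5.** *Let $B$ be an integer stock, let $X_0=e_B$, and let $X_t\in P_t(B)$ be integer vectors for $t\ge1$. There is a schedule with stock $B$ and at most $2\sum_t\|X_t-X_{t-1}\|$ joins. Its operations up to day $t$ depend only on $X_0,\dots,X_t$.*

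**Proof.** For an integer vector $X$, define the *surplus* of $v$ as $X(v)-\Gamma X(v)$, with $X(k)=B[k]$ for families. When all surpluses are non-negative, we say that the stock is in *state* $X$ if it consists of:

- $X(c)$ separate chains spelling $c$, for each cap $c$;
- one chain made of the surplus copies of $v$, called its *reserve*, for each other module or family $v$ with positive surplus.

The initial stock is in state $e_B$, and state $X_t$ provides the walls of day $t$.

If $p$ has positive surplus, $X(p)$ can be decreased by one with at most two joins. Take a copy of $p$, cutting it from its reserve if needed. If $p$ is $\langle v\rangle$ or $(v,j)$, append it whole to the reserve of $v$. If $p$ is a pair, cut it in two and append each part to its reserve.

Conversely, if its components have enough surplus, $X(p)$ can be increased by one with at most two joins. Cut the components from their reserves, in one piece for a run. Join them if $p$ is a pair. Append the result to the reserve of $p$ unless $p$ is a cap.

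To go from $X_{t-1}$ to $X_t$, let $Y$ be their coordinatewise minimum. Since $\Gamma$ is monotone, $Y$ has non-negative surpluses. First lower the coordinates to $Y$, by decreasing height. When $p$ is lowered, the modules containing it have already reached $Y$, so its surplus is positive. Then raise the coordinates to $X_t$, by increasing height. When $p$ is raised, its components have already reached $X_t$, so their surplus is sufficient. ■

### 5.2. Random scaling

As in caching [1], extra capacity pays for the rounding. Here a module may be held by many larger ones, at many heights. We preserve all these constraints at once by applying a common factor to all coordinates and all days.

**Proposition 6.** *Let $x_0=e_B$ and $x_t\in P_t(B)$ for $t\ge1$. There is a random schedule with stock at most $\lfloor(1+\varepsilon)B\rfloor$ whose expected number of joins is at most $6/\varepsilon$ times the length of $(x_t)$. Its operations up to day $t$ do not depend on later vectors.*

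**Proof.** Draw $\theta$ uniformly in $[0,1]$, and let $\lambda=(1+\varepsilon)^\theta$ and $X_t=\lfloor\lambda x_t\rfloor$. For each module $v$, the integer $\Gamma X_t(v)+d_t(v)$ is at most $\lambda x_t(v)$, hence at most $X_t(v)$. Likewise $\Gamma X_t(k)\le\lfloor\lambda B[k]\rfloor$. So Proposition 5 applies with stock $\lfloor\lambda B\rfloor$.

For $0\le a<b$, the difference $\lfloor\lambda b\rfloor-\lfloor\lambda a\rfloor$ counts the integers $j\ge1$ such that $j/\lambda\in(a,b]$. The density of $j/\lambda$ at a point $y$ is $1/(y\ln(1+\varepsilon))$ if $y\le j\le(1+\varepsilon)y$, and zero otherwise. At most $(1+\varepsilon)y$ positive integers satisfy this condition. Therefore

$$\mathbb E\big[\lfloor\lambda b\rfloor-\lfloor\lambda a\rfloor\big]\le\frac{1+\varepsilon}{\ln(1+\varepsilon)}\,(b-a)\le\frac3\varepsilon\,(b-a).$$

Summing over coordinates and days gives the result. ■

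**Theorem 2.** *For every $\varepsilon\in(0,1]$, a randomized polynomial algorithm finds a SEQUENCED PAIRING plan with stock $A_\varepsilon$ and expected cost at most*

$$\frac{12\Delta}{\varepsilon}\,\mathrm{OPT}=O\Big(\frac{\log L}\varepsilon\Big)\,\mathrm{OPT}.$$

**Proof.** Decompose the walls, solve (4) and round the solution. The bound follows from Propositions 1, 4 and 6. Since all coordinates are at most $|A|$, only polynomially many different roundings exist. They can all be tried instead of drawing $\theta$. ■

This ratio does not depend on the number of days, walls or families. By Theorem 1(b), its dependence on $\varepsilon$ cannot be made sublinear by a guarantee depending on $\varepsilon$ alone. Note also that $A_\varepsilon=A$ when $\varepsilon=1/(1+\max_kA[k])$. Without any spare formwork we thus obtain the ratio $O(\max_kA[k]\cdot\log L)$.

## 6. Day-by-day algorithm

We now assume that only $A$ and $L$ are known in advance. The walls of day $t$ are revealed on that day and must be framed immediately. They do not depend on the random choices of the algorithm.

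The decomposition and the rounding already work in this setting. It remains to solve (4) without knowing the future.

### 6.1. Projections

We use entropic projections, as in [4]. Bhattacharya, Buchbinder, Levin and Saranurak [3] combined them with a $1+\varepsilon$ augmentation to handle packing and covering constraints with non-negative coefficients. Their theorem does not apply to (2), whose coefficients have both signs. Dependency-aware caching [7] is also different: there, one cached copy of an item serves all the items that depend on it. Our analysis relies on the heights of the modules.

Let $B=(1+\varepsilon)A$ and $\eta=\varepsilon/(4|A|)$. Let $D_t=\sum_{w\in W_t}\varphi(z_w)$. This vector lies in $P_t(A)$ and has at most $|A|$ non-zero coordinates, which we call the *modules of day $t$*. Let $V_t$ be the set of modules of days $1,\dots,t$.

Starting from $x_0=0$, we perform two steps each day.

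i. Obtain $\hat x_t$ from $x_{t-1}$ by raising to $\eta$ every module of day $t$ whose value is smaller.

ii. Let $x_t$ be the vector of $P_t(B)$, supported on $V_t$, that minimizes $\sum_{v\in V_t}\big(x(v)\ln\frac{x(v)}{\hat x_t(v)}-x(v)\big)$.

We assume that these convex programs are solved exactly.

For small $\xi>0$, the vector $D_t+\xi\sum_{s\le t}D_s$ is feasible and positive on $V_t$. Since $x\ln x$ has slope $-\infty$ at zero, $x_t$ is also positive on $V_t$. The constraints being linear, there are multipliers $\mu\ge0$ for (2) and (3), satisfying complementary slackness, such that for all $p\in V_t$

$$g(p):=\ln\frac{x_t(p)}{\hat x_t(p)}=\mu(p)-\sum_vm(p,v)\,\mu(v). \tag{5}$$

We omit the index $t$ on $g$ and $\mu$. For any vector $y$ supported on $V_t$, equation (5) gives

$$\langle y,g\rangle=\sum_{v\in V_t}\mu(v)\big(y(v)-\Gamma y(v)\big)-\sum_k\mu(k)\,\Gamma y(k). \tag{6}$$

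We will also use the elementary inequality

$$x_t(v)-\hat x_t(v)\le x_t(v)\,g(v). \tag{7}$$

### 6.2. Analysis

**Proposition 7.** *Let $y_0=0$ and $y_t\in P_t(A)$ for $t\ge1$, and let $Y$ be the length of $(y_t)$. Let $\Lambda=\ln(8|A|^2/\varepsilon)$. Then $(x_t)$ has length at most $8(h+1)\Lambda Y/\varepsilon$.*

**Proof.** Define

$$I_t=\|\hat x_t-x_{t-1}\|,\qquad S_t=\sum_{v\in V_t}\mu(v)\,d_t(v),\qquad F_t=\sum_{v\in V_t}\mu(v)\,x_t(v).$$

We bound $\sum S_t$ in terms of $Y$, and then the length of $(x_t)$ in terms of $\sum S_t$.

*Step i is cheap.* Suppose $I_t>0$. Then some module in the tree of a wall of day $t$ has value below $\eta$ in $x_{t-1}$. By (2), so has the cap $c$ of this wall. Hence $\hat x_t(c)=\eta$ while $x_t(c)\ge1$, and $S_t\ge\mu(c)\ge g(c)\ge\ln(1/\eta)\ge1$. Since $I_t\le|A|\eta$, we have in all cases

$$I_t\le\frac\varepsilon4\,S_t. \tag{8}$$

*The sequence $(y_t)$ can be made lazy.* Let $y'_0=0$ and $y'_t=\min(y_t,\ y'_{t-1}+D_t)$. By induction, both arguments satisfy (2), and so does their minimum because $\Gamma$ is monotone. Also $y'_t\le y_t$, so $y'_t\in P_t(A)$. The vector $y'_t$ is supported on $V_t$, and it exceeds $y'_{t-1}$ only on modules of day $t$.

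A coordinate of $y'$ decreases only to meet that of $y$, which then decreases at least as much. The total increase of a sequence starting at 0 equals its total decrease plus its final norm. Hence the total increase of $y'$ is at most that of $y$, and so at most $Y$.

*Bound on $\sum S_t$.* Let $R=\sum_k\mu(k)A[k]$. By (6) and complementary slackness, $\langle x_t,g\rangle=S_t-(1+\varepsilon)R$. By (6) and feasibility, $\langle y'_t,g\rangle\ge S_t-R$. Therefore

$$\langle x_t,g\rangle-(1+\varepsilon)\langle y'_t,g\rangle\le-\varepsilon S_t. \tag{9}$$

Consider the potential

$$\Psi(x,y)=\sum_vx(v)+(1+\varepsilon)\sum_{v:\,y(v)>0}y(v)\ln\frac{2|A|}{x(v)}.$$

It is initially zero. By (2) and (3), no coordinate of $x_t$ or $\hat x_t$ exceeds $2|A|$, so all its terms are non-negative. On day $t$ we update its arguments in three stages.

- Replacing $x_{t-1}$ by $\hat x_t$ increases $\Psi$ by at most $I_t$.
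- Replacing $y'_{t-1}$ by $y'_t$ increases $\Psi$ by at most $2\Lambda$ times the increase of $y'$, because $\hat x_t\ge\eta$ on the modules of the day.
- Replacing $\hat x_t$ by $x_t$ decreases $\Psi$ by at least $\varepsilon S_t$, by (7) and (9).

Summing over the days and using (8), we obtain

$$\sum_tS_t\le\frac{3\Lambda Y}\varepsilon. \tag{10}$$

*Bound on the length.* By (7) and $g\le\mu$, the total increase of the coordinates in step ii is at most $F_t$. To bound $F_t$, we weight each coordinate by its height; depth-weighted potentials play a similar role in [4].

Let $\omega x_t$ be the coordinatewise product. Then $\Gamma(\omega x_t)(v)\ge(\omega(v)+1)\,\Gamma x_t(v)$. Moreover $\Gamma x_t(v)=x_t(v)-d_t(v)$ for every module with $\mu(v)>0$. Hence (7) and (6) give

$$\sum_v\omega(v)\big(x_t(v)-\hat x_t(v)\big)\le\sum_{v\in V_t}\mu(v)\Big(\omega(v)x_t(v)-(\omega(v)+1)\big(x_t(v)-d_t(v)\big)\Big)\le(h+1)S_t-F_t.$$

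Summed over all days, the left-hand side is at least $-h\sum_tI_t$, because $x_0=0$ and $x_T\ge0$. The total increase of $(x_t)$ is thus at most

$$\sum_t(F_t+I_t)\le(h+1)\sum_t(S_t+I_t)\le\frac54(h+1)\sum_tS_t.$$

The length is at most twice the total increase, and (10) concludes the proof. ■

**Theorem 3.** *For every $\varepsilon\in(0,1]$, there is a randomized day-by-day algorithm for SEQUENCED PAIRING that uses stock $A_\varepsilon$ and whose expected cost on any fixed site is*

$$O\Big(\frac{\log^2L\,\log(2|A|/\varepsilon)}{\varepsilon^2}\Big)\,\big(\mathrm{OPT}+|A|\big).$$

**Proof.** Run the projections and the rounding with parameter $\varepsilon/3$, noting that $(1+\varepsilon/3)^2\le1+\varepsilon$. Take for $(y_t)$ an optimal solution of (4) with its first vector replaced by 0. By Proposition 4, $\mathbb E[Y]\le2\Delta\,\mathrm{OPT}+|A|$. Proposition 7 bounds the length of $(x_t)$. Replacing $x_0$ by $e_B$ adds at most $2|A|$ to this length, and Proposition 6 then applies. Both $h$ and $\Delta$ are $O(\log L)$. ■

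The term $|A|$ does not grow with the duration of the site. It can be dropped when $A$ is the peak daily use and every wall has at least two formworks. Indeed every formwork then takes part in a join, so that $|A|\le2\,\mathrm{OPT}$.

## 7. Ordering problem

We finally consider the FPP itself, where the sequences must be chosen too.

### 7.1. Few families per wall

**Proposition 8.** *Consider FPP instances where each wall uses at most $\kappa$ distinct families. With stock $A_\varepsilon$, a plan of cost at most $(72\kappa/\varepsilon)\,\mathrm{OPT}$ can be found in deterministic polynomial time. Theorem 3 also holds for these instances, with $\kappa\log(2\kappa)$ in place of $\log^2L$.*

**Proof.** Define the tree of a word by sorting its letters, then applying one run step, the finishing steps and the cap. This tree does not depend on the order of the letters. Every chain of a canonical schedule contains at most $\kappa$ families, so its tree contains at most $2\kappa$ modules. Hence (1) holds for all its operations with $\Delta=6\kappa$, and we can take $h=\lceil\log_2\kappa\rceil+2$. The proofs of Propositions 4 to 7 are unchanged. They produce plans in which every wall is sorted. ■

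### 7.2. General case

Without a bound on $\kappa$, the choice of sequences contains a difficulty that no amount of spare stock removes.

NAME: BICLIQUE PARTITION

INSTANCE: Non-empty subsets $R_1,\dots,R_s$ of $[1,s]$, with $s\ge2$.

QUESTION: Find a smallest collection of sets such that each $R_i$ is a disjoint union of some of them.

To our knowledge no polylogarithmic ratio is known for this problem; its approximability is discussed in [5]. The following reduction adapts the product with a rectangle-free matrix used for circuit lower bounds in [10].

**Proposition 9.** *Suppose that a polynomial algorithm, allowed an unlimited stock, finds FPP plans of cost at most $\alpha(n)\,\mathrm{OPT}$, with $\alpha$ non-decreasing. Then BICLIQUE PARTITION can be approximated within $12\,\alpha(O(s^5))$.*

**Proof.** Let $r\le s$ be the optimum and let $q$ be a prime in $[s,2s]$. The plane $\mathbb F_q^2$ has $q^2$ non-vertical lines of $q$ points each, and two points lie on at most one of them. Create a family $(j,b)$ with stock $s$ for each $j\in[1,s]$ and each point $b$. Each of these lines $\ell$ receives $s$ consecutive days. Its $i$-th day has one wall, with one formwork of each family $(j,b)$ such that $j\in R_i$ and $b\in\ell$. The size is $O(s^5)$.

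$\Rightarrow$: For each point, build one chain per set of an optimal collection. For each line, join the $q$ chains representing each set, and assemble each wall from these $r$ long chains. Hence $\mathrm{OPT}\le q^2(rs+rq+rs)\le3q^3r$.

$\Leftarrow$: Take the canonical schedule of a plan of cost $J$. Each of its at most $2J$ operations belongs to a day, hence to a line. A junction between formworks of different points is never kept beyond the days of its line, since no other line can save it.

Fix a line $\ell$. The junctions that exist before its first operation and are not cut by its operations divide the stock into *pieces*, each belonging to a single point. Every wall of $\ell$ is a concatenation of at least two whole pieces. So every piece used on $\ell$ contains a formwork whose junction is made or cut by an operation of $\ell$. Each operation concerns two formworks.

There are $q^3$ pairs $(\ell,b)$ with $b\in\ell$. For one of them, at most $4J/q^3$ pieces of point $b$ are therefore used on $\ell$. Each $R_i$ is a disjoint union of index sets of these pieces. With $J\le3\alpha q^3r$, this collection has at most $12\alpha r$ sets. ■

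## 8. Conclusion

We have shown that a small reserve of formworks changes the approximability of pairing with prescribed sequences. With the exact stock, no polylogarithmic ratio is possible unless P = NP. With any fixed percentage of spare stock, the optimum for the original stock is approached within $O(\log L)$, and within a polylogarithmic competitive ratio when future walls are unknown. For free sequences, the same reserve gives a constant ratio when each wall uses a bounded number of families.

We do not know whether the factor $\log L$ is necessary for fixed $\varepsilon$. For free sequences with many families per wall, we obtained no polylogarithmic guarantee, and Proposition 9 shows that one would carry over to BICLIQUE PARTITION. Our constants are large, and the algorithms have not been tested on real sites.
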